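# A proof system for exact dominance reasoning with growing branching trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dominance rule of van Doornmalen, Eifler, Gleixner, and Hojny (2023) certifies symmetry handling in mixed-integer programming (MIP) under three restrictions. Witnesses must gain a fixed amount $\epsilon>0$ in a lexicographic order, the compared variables must be bounded, and the branching tree behind the order must be fixed in advance. We give a system that simulates theirs step by step and lifts these restrictions. For witnesses from a bounded group of affine maps, finite or infinite, our rule is sound on every feasible region, with no tolerance and no variable bounds. For every unbounded group it is unsound. For arbitrary witnesses and rational MIPs, the tolerance is again unnecessary, and boundedness weakens to a linear programming condition. Finally, a refinement rule lets the tree grow by arbitrary disjunctions while all derived constraints are kept, which solves a problem left open by these authors.

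## 1 Introduction

We study certificates for problems $\min\{f(x):x\in F\}$ with $F\subseteq\mathbb R^n$, and in particular for mixed-integer programs. Reasoning that preserves all improving solutions can be certified in the format of [5]. Symmetry handling and many presolving steps discard such solutions and need stronger rules.

For binary programs, Bogaerts, Gocht, McCreesh, and Nordström [4] introduced *dominance-based strengthening*: a constraint may be added if a *witness* maps each solution violating it to a solution that is better in a given order. Van Doornmalen, Eifler, Gleixner, and Hojny [7] extended this to general variables, with a lexicographic order defined by a branching tree. Their central result [7, Thm. 7] requires each improvement to be at least some $\epsilon>0$, and each compared quantity to be bounded above. For symmetric continuous variables it therefore yields $x_i\ge x_j-\epsilon$ instead of $x_i\ge x_j$, and free variables cannot be compared at all. Moreover, the tree can be changed only when no derived constraints are present. The authors mention that they can refine trees under binary branching, and they leave the general case open [7, Sec. 5].

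Later work concerns the strength of the binary rule [11], compact encodings of Boolean orders [1], dominance over integer variables [6], and MIP reformulations [3]. To our knowledge, none of it provides a dominance rule for exact orders on continuous variables, or a general refinement rule.

Neither hypothesis of [7, Thm. 7] can simply be deleted. If larger values are preferred, the witness $x\mapsto(1+x)/2$ would refute $F=(0,1)$, and $x\mapsto x+1$ would refute $F=\mathbb Z$. Our main result, Theorem 3, is a single strengthening rule under weaker hypotheses. The resulting system has the following properties.

1. **Bounded groups.** If the witnesses belong to a bounded group of affine maps, then no tolerance, no bounds, and no assumption on $F$ or $f$ are needed. This characterizes bounded groups (Corollary 1).
2. **Arbitrary witnesses.** For rational MIPs no tolerance is needed. Boundedness is replaced by a condition that is checked with dual multipliers and is also necessary for a single-node tree (Theorem 7).
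3. **Growing trees.** Any leaf may be split by any finite partition at any time, and all derived constraints are kept (Theorem 4).

Every certificate of [7] translates into our system (Theorem 6). When witnesses are restricted to symmetries and orders to the original variables, our derivations can be exponentially shorter (Theorem 8).

Section 2 defines the orders and the invariant, and Section 3 gives the rules. Section 4 applies them to MIPs and symmetry handling, and Section 5 lists open questions. Deferred proofs are in the appendix.

## 2 Rankings, Configurations, and Validity

As in [7], a *constraint* is a subset of $\mathbb R^n$. We write $\bigcap\mathcal C$ for the intersection of a set $\mathcal C$ of constraints, with $\bigcap\emptyset=\mathbb R^n$. The *implication* $[\mathcal A\rightsquigarrow C]$ is the constraint $C\cup(\mathbb R^n\setminus\bigcap\mathcal A)$. We write $\mathbf 1_C$ for the indicator function of $C$, and $x_J$ for the restriction of $x$ to $J\subseteq[n]=\{1,\dots,n\}$.

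A group of affine bijections is *bounded* if the coefficients of its elements form a bounded set. Finite groups and groups of orthogonal maps are examples. A function $\varphi\colon\mathbb R^n\to\mathbb R$ is *piecewise polynomial in $x_J$* if there is a finite set $\Phi$ of polynomials such that
$$\varphi(x)\in\Phi(x_J):=\{\phi(x_J):\phi\in\Phi\}\quad\text{for all }x.$$
The pieces may be arbitrary sets. In particular, every function with finitely many values qualifies.

**Definition 1.** A *ranking* $\mathcal K=(\kappa,\lambda,J,G)$ consists of a set $J\subseteq[n]$, a bounded group $G$ of affine bijections of $\mathbb R^J$, and two finite lists of functions $\mathbb R^n\to\mathbb R$, called *keys*. The keys in the *head* $\kappa$ are arbitrary. The keys in the *tail* $\lambda$ are piecewise polynomial in $x_J$.

We write $y\succ x$ if $(\kappa(y),\lambda(y))$ is lexicographically larger than $(\kappa(x),\lambda(x))$, and $y\sim x$ if the two vectors are equal. The *trivial ranking* has no keys and $J=\emptyset$.

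Keys typically come from a branching tree.

**Definition 2.** An *ordered tree* for $\mathcal C$ is a finite rooted tree in which each node $v$ has a region $\Pi_v\subseteq\mathbb R^n$ and a finite list $\sigma_v$ of real functions. The root has region $\mathbb R^n$, and every inner node $u$ satisfies the following:

- each child $v$ has $\Pi_v\subseteq\Pi_u$, and $\sigma_u$ is a prefix of $\sigma_v$;
- each $x\in\Pi_u\cap\bigcap\mathcal C$ lies in the region of exactly one child, and $\sigma_u(x)$ determines this child.

Every ordered tree can be grown by two operations. The first appends a function $s$ to the list of a leaf $v$, and it creates the key $\mathbf 1_{\Pi_v}\cdot s$. The second gives a leaf children that inherit its list, and it creates no key. The *keys of the tree* are listed in order of creation. By Lemma 1 in the appendix, they compare $x,y\in\bigcap\mathcal C$ exactly as $\sigma_u$ does, where $u=\operatorname{dcn}(x,y)$ is the deepest node whose region contains both points.

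The consistent branching trees of [7] are ordered trees whose lists consist of signed variables that are bounded above on $\bigcap\mathcal C$.

For the head of a ranking we will require that a maximum exists. The tail need not have a maximum, even on a single orbit of $G$. It is controlled instead by the following theorem, which we prove in the appendix. A related finiteness result for reflections is due to Athreya, Burdzy, and Duarte [2].

**Theorem 1.** *Let $G$ be a group of affine bijections of $\mathbb R^d$.*

*(a) Suppose that $G$ is bounded. Let $W\subseteq G$ be finite, let $\Phi$ be a finite set of polynomials, and let $m\ge0$. Then there is an $N$ for which no points $p_0,\dots,p_N\in\mathbb R^d$ and vectors $\xi_i\in\Phi(p_i)^m$ satisfy*
$$p_{i+1}\in\{w(p_i):w\in W\}\quad\text{and}\quad \xi_{i+1}>_{\rm lex}\xi_i\qquad\text{for all }i<N.$$

*(b) Suppose that $G$ is unbounded. Then there are a finite $W\subseteq G$, a nonempty set $Y\subseteq\mathbb R^d$ invariant under $W$, and a polynomial $q$ of degree at most two such that every $p\in Y$ has some $w\in W$ with $q(w(p))>q(p)$.*

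A *configuration* is a tuple $(\mathcal C,\mathcal D,\mathcal R,U,g,z,\mathcal K)$. As in [4,7], $\mathcal C$ and $\mathcal D$ are the *core* and *derived* constraints, $g$ is the current objective, and $z\in\mathbb R\cup\{\infty\}$ is the objective bound. The sets $\mathcal R\subseteq\mathcal D$ and $U\subseteq[n]$ are new. They record the constraints that were justified by a tie in the ranking, and the variables that changed in those ties. Put
$$X=\Big\{x\in\bigcap\mathcal C:g(x)<z\Big\},\qquad X_t=\Big\{x\in\bigcap\mathcal C:g(x)\le t\Big\},$$
and let $M_t$ be the set of points at which $\kappa$ is lexicographically maximal on $X_t$.

For $x,y\in X$ and $W\subseteq G$, we call $y$ a *$W$-replacement* of $x$ if $g(y)\le g(x)$ and both of the following hold:

- **(R1)** $y=x$, or $y\succ x$, or else $y\sim x$, $x\notin\bigcap\mathcal R$, and $x,y$ agree outside $U$.
- **(R2)** If $\kappa(y)=\kappa(x)$, then $y_J=w(x_J)$ for some $w\in W$.

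Replacements compose: a $W'$-replacement of a $W$-replacement of $x$ is a $W'W$-replacement of $x$. Indeed, (R1) is transitive. Also, the head never decreases, so it is constant along two steps if it is equal at their ends.

**Definition 3.** A configuration is *valid* for $(F,f)$ if:

- **(V1)** For all $t<z$, $X_t\neq\emptyset$ implies $M_t\ne\emptyset$.
- **(V2)** If $z<\infty$, some $x\in F$ has $f(x)\le z$.
- **(V3)** For all $t<z$, some $x\in F$ has $f(x)\le t$ if and only if $X_t\ne\emptyset$.
- **(V4)** There is a finite $W\subseteq G$ such that every $x\in X$ has a $W$-replacement in $\bigcap\mathcal D$.

Conditions (V2) and (V3) are taken from [7]. The first and last configuration of a certificate are also treated as they are there.

**Theorem 2.** *If $F=\bigcap\mathcal F$, then the initial configuration, with $\mathcal C=\mathcal F$, $\mathcal D=\mathcal R=U=\emptyset$, $g=f$, $z=\infty$, and the trivial ranking, is valid. If a valid configuration has $\emptyset\in\mathcal D$, then no $x\in F$ has $f(x)<z$.*

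*Proof.* Initially $M_t=X_t$, conditions (V2) and (V3) are immediate, and each point replaces itself. If $\emptyset\in\mathcal D$, then $X=\emptyset$ by (V4), and (V3) gives the claim. ∎

## 3 Validity-Preserving Transition Rules

*Strengthening rule.* Our main result covers both redundance-based and dominance-based strengthening.

**Theorem 3.** *Let $(\mathcal C,\mathcal D,\mathcal R,U,g,z,\mathcal K)$ be valid, let $C\subseteq\mathbb R^n$, and let $U\subseteq U'\subseteq[n]$. Suppose there are $\omega\colon\mathbb R^n\to\mathbb R^n$ and $\gamma\in G$ such that every $x\in X\cap\bigcap\mathcal D$ with $x\notin C$ satisfies:*

- **(S1)** *$\omega(x)\in\bigcap\mathcal C$ and $g(\omega(x))\le g(x)$.*
- **(S2)** *$\omega(x)\succ x$, or else $\omega(x)\sim x$, $\omega(x)\in C\cap\bigcap\mathcal R$, and $x,\omega(x)$ agree outside $U'$.*
- **(S3)** *If $\kappa(\omega(x))=\kappa(x)$, then $\omega(x)_J=\gamma(x_J)$.*

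*Then $(\mathcal C,\mathcal D\cup\{C\},\mathcal R\cup\{C\},U',g,z,\mathcal K)$ is valid. If the step is* strict*, meaning that $\omega(x)\succ x$ for all these $x$, then $\mathcal R$ and $U$ may be left unchanged.*

*Proof.* Only (V4) needs to be checked. Take $W$ from (V4) for the old configuration, and choose for each $x\in X$ a $W$-replacement $r(x)\in\bigcap\mathcal D$. The sets $\mathcal R$ and $U$ do not shrink, so $r(x)$ is also a $W$-replacement in the new configuration.

For $x\in X\cap\bigcap\mathcal D$ with $x\notin C$, put $x^+=r(\omega(x))$. By (S1)–(S3), $\omega(x)$ is a $\{\gamma\}$-replacement of $x$ in the new configuration. In the case of a tie, this uses that $x$ violates the new member $C$ of $\mathcal R$. Hence $x^+\in X\cap\bigcap\mathcal D$ is a $W\gamma$-replacement of $x$. We claim that
$$x^+\succ x\quad\text{or}\quad x^+\in C. \tag{1}$$
If $x^+\succ x$ fails, then $x^+\sim\omega(x)\sim x$, so $\omega(x)\in C\cap\bigcap\mathcal R$ by (S2). Now (R1) for the old configuration forces $r(\omega(x))=\omega(x)$. This proves (1).

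Let $N$ be given by Theorem 1(a) for the set $W\gamma$, the polynomials of the tail, and the length $m$ of the tail. Fix $x\in X$ and put $t=g(x)$. If $x\in M_t$, let $x'=x$. Otherwise let $x'$ be any point of $M_t$, which exists by (V1) and has a larger head than $x$. In both cases $x'$ is an $\{\mathrm{id}\}$-replacement of $x$.

Define $x^0=r(x')$, and $x^{i+1}=(x^i)^+$ as long as $x^i\notin C$. Replacements neither increase $g$ nor decrease the head, so all $x^i$ lie in $M_t$ and have the same head. By (R2), $x^{i+1}_J$ is therefore the image of $x^i_J$ under an element of $W\gamma$.

If $x^0,\dots,x^N$ were all outside $C$, then (1) would give
$$\lambda(x^0)<_{\rm lex}\dots<_{\rm lex}\lambda(x^N),$$
contrary to the choice of $N$. So $x^k\in C\cap\bigcap\mathcal D$ for some $k\le N$. Since $N$ does not depend on $x$, condition (V4) holds with the finite set $\bigcup_{k=0}^N(W\gamma)^kW$. ∎

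There are two extreme cases. If $J=\emptyset$, then (S3) is void and the witness is arbitrary. If the head is empty, then (V1) is void and the problem is arbitrary. The assumption on $G$ cannot be weakened.

**Corollary 1.** *Let $G$ be any group of affine bijections of $\mathbb R^n$. Start from an initial configuration, but with $J=[n]$, group $G$, an empty head, and a piecewise polynomial tail. Strict steps preserve the existence of a feasible solution, for all problems and all such tails, if and only if $G$ is bounded.*

*Proof.* For bounded $G$ the starting configuration is valid, and Theorem 3 applies. For unbounded $G$, take $W,Y,q$ from Theorem 1(b), and let $F=Y$, $f=0$, $\lambda=(q)$. For each $w\in W$, a strict step with witness $w$ derives $q(w(x))\le q(x)$. No point of $Y$ satisfies all these constraints. ∎

*Refinement rule.* Keys cannot be appended without care. Suppose that $x_1+x_2=1$ with binary variables, and that the objective is zero. Under the trivial ranking, the swap of the two variables derives $x_1\le x_2$ by a tie. If we now appended the key $x_1$, the swap would also derive $x_1\ge x_2$, and no solution would remain.

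There are two ways to avoid such a conflict. Call a function $\varphi$ *neutral* if $\varphi(x)=\varphi(y)$ for all $x,y\in X$ that satisfy $x\sim y$ and agree outside $U$. Call it a *guard* if $\varphi>0$ on $X\cap\bigcap\mathcal R$ and $\varphi\le0$ on the rest of $X$.

**Theorem 4.** *Consider a valid configuration, and let $\varphi$ be neutral or a guard. The following operations preserve validity.*

*(a) Append $\varphi$ to the tail, provided that it is piecewise polynomial in $x_J$.*

*(b) Append $\varphi$ to the head, provided that the tail is empty and $\varphi$ attains its maximum on every nonempty $M_t$ with $t<z$.*

*If $\varphi$ is a guard, then $\mathcal R$ and $U$ may be reset to $\emptyset$ in the same step. Moreover, if the tail is empty, then $(J,G)$ may be replaced by any pair $(J',G')$ as in Definition 1 with $J'\cap U=\emptyset$.*

*Proof.* Conditions (V2) and (V3) are unaffected. Condition (V1) is unaffected in (a) and holds by assumption in (b).

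For (V4), let $y\in\bigcap\mathcal D$ be a $W$-replacement of $x$. Condition (R2) persists, because its premise can only become stronger. The new key comes last, so the cases $y=x$ and $y\succ x$ of (R1) persist as well. In the remaining case, $y\sim x$, $x\notin\bigcap\mathcal R$, and the points agree outside $U$. A neutral key preserves this tie. A guard satisfies $\varphi(y)>0\ge\varphi(x)$, since $\mathcal R\subseteq\mathcal D$. It thus turns the tie into $y\succ x$, and $\mathcal R$ and $U$ are no longer needed.

For the last claim, let the tail be empty. Then $\kappa(y)=\kappa(x)$ and (R1) imply that $x$ and $y$ agree outside $U$, and hence on $J'$. So (V4) holds with $W=\{\mathrm{id}\}$. ∎

This provides the tree update rule asked for in [7]. Suppose that the ranking contains the keys of an ordered tree, and that we wish to append a function $s$ at a leaf $v$. Tied points lie in the same leaf by Lemma 1. Hence $\mathbf 1_{\Pi_v}\cdot s$ is neutral whenever $s$ does not depend on the variables in $U$. If it does depend on them, we first append the indicator of $\bigcap\mathcal R$, which is a guard and makes $U$ empty.

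A function with finitely many values is piecewise polynomial and attains its maximum on every nonempty set. This applies to the indicator above, and also to the function $s$ that assigns to each point the index of its part in a finite partition of $\Pi_v$. Thus *every leaf can be split by every finite partition at any time, without changing $\mathcal C$ or $\mathcal D$*. Earlier strict comparisons remain true. The cost of a guard is that later witnesses must not decrease it when they tie on the preceding keys.

*Remaining rules.* The other rules of [7] carry over with some bookkeeping.

**Theorem 5.** *The following operations preserve validity.*

1. Implication: *add to $\mathcal D$ any $C\supseteq X\cap\bigcap\mathcal D$.*
2. Objective updates: *replace $z$ by $g(x)$ for some $x\in X$, or replace $g$ by a function that agrees with it on $\bigcap\mathcal C$.*
3. Deletion: *remove a core constraint implied by the other core constraints, or replace $\mathcal D$ by a subset $\mathcal D'$. If $\mathcal R\not\subseteq\mathcal D'$, also replace $\mathcal R$ by $\mathcal D'$.*
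4. Transfer: *move a constraint from $\mathcal D$ to $\mathcal C$, and remove it from $\mathcal R$.*
5. Dimension extension: *add a variable on which the constraints, the keys, and $g$ do not depend.*
6. Reset: *set $\mathcal D=\mathcal R=U=\emptyset$ and install the trivial ranking.*
7. Core relaxation: *under the trivial ranking, replace $\mathcal C$ by $\mathcal C'\subseteq\mathcal C$ and set $\mathcal R=\mathcal D$ and $U=[n]$, provided that every $x\in\bigcap\mathcal C'$ has some $y\in\bigcap\mathcal C$ with $g(y)\le g(x)$.*

To compare the two systems, we recall the strengthening rules of [7]. With $u=\operatorname{dcn}(x,y)$, write $y\succ_\epsilon x$ if $\sigma_u(y)\ne\sigma_u(x)$ and $\sigma_u(y)$ is larger by at least $\epsilon$ in the first position where they differ. Both rules require (S1) for all $x\in\bigcap(\mathcal C\cup\mathcal D)\setminus C$. For these $x$, *dominance* also requires $\omega(x)\succ_\epsilon x$. *Redundance* instead requires $\omega(x)\in C\cap\bigcap\mathcal D$, and that $\omega(x)\succ_\epsilon x$ or the two compared vectors are equal.

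**Theorem 6.** *Every certificate of [7] translates into our system with the same constraints and witnesses. A tree exchange becomes a reset followed by at most $n$ refinements per node. Every other step becomes at most two steps.*

## 4 Certificates for Mixed-Integer Programs

Let (P) be the problem $\min\{c^Tx:Ax\le b,\ x\in\mathbb Z^p\times\mathbb R^{n-p}\}$ with rational data. Following [7], a *MIP constraint* is a rational linear inequality, an integrality condition on a variable, or an implication whose finitely many assumptions and whose conclusion are rational linear inequalities.

### 4.1 Arbitrary Witnesses

In this subsection the tail is empty and $J=\emptyset$, so (S3) is void. We assume that $\mathcal C$ and $\mathcal D$ are finite sets of MIP constraints, and that $g(x)=c^Tx+c_0$ is rational. The task is to certify the attainment condition of Theorem 4(b).

Let $\mathcal M$ be the class of finite unions of sets $\{x:A'x\le b',\ x_I\in\mathbb Z^I\}$ with $A'$ rational and $b'$ real. Call a configuration *closed* if $M_t\in\mathcal M$ for all $t<z$.

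Implications cause a difficulty, because they need not be closed sets. We handle them by maximizing a slack, in the spirit of the treatment of strict inequalities in [9]. The *margin* of an inequality or integrality condition is its indicator. The margin of $[\{a_i^Tx\le b_i\}_{i\le k}\rightsquigarrow C]$ is
$$\max\big\{\mathbf 1_C(x),\ \min\{1,a_1^Tx-b_1\},\ \dots,\ \min\{1,a_k^Tx-b_k\}\big\}.$$
The margin of a finite set of constraints is the minimum of their margins, or $1$ for the empty set. It has values in $[0,1]$ and is positive exactly where all the constraints hold.

**Theorem 7.** *Consider a valid configuration as above.*

*(a) Suppose there are no keys. If the core contains no implication, the configuration is closed. For any core, if $U=\emptyset$, then appending the margin of $\mathcal C$ to the head gives a valid closed configuration.*

*(b) If the configuration is closed, then appending the margin of $\mathcal R$ to the head as a guard gives a valid closed configuration.*

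*(c) Suppose the configuration is closed and its head contains the keys of an ordered tree. Let $v$ be a leaf whose list contains the rational linear forms $a_1^Tx,\dots,a_k^Tx$, and let $A'x\le b'$ hold on $X\cap\bigcap\mathcal D\cap\Pi_v$. Let $a\in\mathbb Q^n$ vanish on $U$ and satisfy*
$$a\in\operatorname{cone}(c,\text{ rows of }A')+\operatorname{span}(a_1,\dots,a_k). \tag{2}$$
*Then appending $\mathbf 1_{\Pi_v}\cdot a^Tx$ to the head gives a valid closed configuration.*

*(d) Suppose the core is that of a feasible problem (P), $\mathcal D=\emptyset$, $z=\infty$, and the head consists of the rational linear forms $a_1^Tx,\dots,a_k^Tx$. If $a\in\mathbb Q^n$ violates (2) for $A'=A$, then appending $a^Tx$ would allow a strict step to derive $\emptyset$.*

Closedness is easy to maintain. Theorem 3 and rules 1–3 leave the sets $M_t$ unchanged, and rule 5 replaces them by $M_t\times\mathbb R$. After a reset, part (a) applies. Transferring $C$ replaces $M_t$ by $M_t\cap C$, which belongs to $\mathcal M$ if $C$ is not an implication. Before transferring an implication, we use part (b) to make $\mathcal R$ empty. Then each point of $M_t$ can only be replaced by itself, so $M_t\subseteq\bigcap\mathcal D$ and $M_t\cap C=M_t$.

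In particular, every tree that is consistent for (P) in the sense of [7] can be used with the exact lexicographic order: take the required variable bounds as rows of $A'$. Condition (2) asks for less. The bound may be local to a node, and it may depend on derived constraints, on the objective, and on earlier entries of the list.

### 4.2 Symmetry Handling

Let $\gamma$ be a symmetry of the core, that is, a bijection of $\mathbb R^n$ that preserves $\bigcap\mathcal C$ and $g$. The condition $\sigma_v(x)\ge_{\rm lex}\sigma_v(\gamma(x))$ at a node $v$ is the conjunction over $k$ of
$$\big[\,x\in\Pi_v,\ \ \sigma_v(x)_i=\sigma_v(\gamma(x))_i\text{ for all }i<k\ \rightsquigarrow\ \sigma_v(x)_k\ge\sigma_v(\gamma(x))_k\,\big]. \tag{3}$$
For finite groups, van Doornmalen and Hojny [8] proved such local conditions correct and derived many symmetry handling methods from them. In [7] they are certified for bounded integer variables, through inequalities with exponentially large coefficients. We obtain them directly for all variable types.

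**Corollary 2.** *Suppose the keys of a valid configuration are those of an ordered tree, possibly interleaved with $\gamma$-invariant keys. Suppose also that the symmetry $\gamma$ acts on $x_J$ as an element of $G$. Then each constraint (3) follows by one strict step with witness $\gamma$.*

*Proof.* Conditions (S1) and (S3) hold by assumption. Let $x\in X$ violate (3). Then $x\in\Pi_v$ and $\sigma_v(\gamma(x))>_{\rm lex}\sigma_v(x)$. Put $u=\operatorname{dcn}(x,\gamma(x))$.

If $u$ is $v$ or a descendant of $v$, then $\sigma_u$ extends $\sigma_v$. Otherwise $u$ is a proper ancestor of $v$. Then $\sigma_u$ is a prefix of $\sigma_v$, and it distinguishes $x$ from $\gamma(x)$ by Lemma 1. In both cases $\sigma_u(\gamma(x))>_{\rm lex}\sigma_u(x)$, so $\gamma(x)\succ x$ by Lemma 1. ∎

For example, take an empty head, $J=[n]$, and any bounded group $G$ of affine symmetries. Strict steps leave $\mathcal R$ and $U$ empty. A solver can therefore alternate freely between branching, extending leaf lists by polynomials, deriving implied constraints, and adding constraints (3). It needs no guard, bound, or tolerance.

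Some exact constraints of this kind can be obtained in [7] by redundance steps, but in general this is costly. For a group $\Gamma$, call a derivation in the system of [7] a *$\Gamma$-derivation* if:

- $z=\infty$ throughout;
- the lists $\sigma_v$ contain only original variables;
- every witness is an explicitly written rational affine map that acts on the original variables as an element of $\Gamma$.

New variables, transfers, deletions, tree exchanges, and decreases of $\epsilon$ are all allowed. Such a derivation *derives* a set of constraints if its last configuration contains them all.

**Theorem 8.** *Let $f=0$.*

*(a) Let $F$ be the unit disc in $\mathbb R^2=\mathbb C$, let $\nu\ge2$ be even, and let $\gamma$ be multiplication by $(\nu+\mathrm i)/(\nu-\mathrm i)$. Our system derives $x_1\ge\gamma(x)_1$ and $x_1\ge\gamma^{-1}(x)_1$ with $O(\log\nu)$ bits. Every $\langle\gamma\rangle$-derivation of them has at least $\nu/2$ bits.*

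*(b) Let $F=[0,1]^n$. Given coordinate permutations $\gamma_1,\dots,\gamma_k$, our system derives the constraints (3) for $x\ge_{\rm lex}\gamma_j(x)$, $j\in[k]$, in $O(kn)$ steps. If a polynomial-time algorithm produces $\langle\gamma_1,\dots,\gamma_k\rangle$-derivations of them using MIP constraints, then every problem in PLS is solvable in polynomial time.*

The restrictions on witnesses and lists are used in the proof. We claim no lower bound for unrestricted certificates.

### 4.3 Encoding and Verification

Conditions (S1)–(S3) are statements about $x$ and $\omega(x)$ of the kind already checked in [7]. The new side conditions have short certificates. Neutrality of a linear tree key follows from comparing its support with $U$, and condition (2) is certified by its multipliers. Boundedness of $G$ is automatic for signed permutations. In general, one specifies a positive definite matrix $H$ and checks $Q^THQ=H$ for the homogenized matrix $Q$ of each $\gamma$ that is used.

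The sets $W$ and $M_t$ and the number $N$ occur only in the soundness proof. A verifier never computes them.

## 5 Outlook

Two questions remain open. First, our proof of Theorem 1(a) gives no explicit value of $N$ for infinite groups. It would be useful to bound $N$ in terms of the encoding length of $W$ and $\Phi$. Second, we do not know whether the system of [7], with unrestricted affine witnesses and new variables in its trees, polynomially simulates ours on MIPs. We have not implemented a verifier, and the practical cost of guards remains to be measured.

## A Auxiliary Results and Technical Proofs

### A.1 Auxiliary Results

The first lemma relates the keys of a tree to its lists.

**Lemma 1.** *Consider an ordered tree for $\mathcal C$, points $x,y\in\bigcap\mathcal C$, and $u=\operatorname{dcn}(x,y)$. If $\sigma_u(x)=\sigma_u(y)$, then $u$ is a leaf. The keys of the tree compare $x$ and $y$ lexicographically in the same way as $\sigma_u$ does.*

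*Proof.* At an inner node, equal values of $\sigma_u$ would place both points in the same child. This proves the first claim.

A key vanishes at both points unless its node lies on the path from the root to $u$, or below $u$. At $x$ and $y$, the keys on the path take the values of the entries of $\sigma_u$, in order. They precede all keys of nodes below $u$. So they decide the comparison if $\sigma_u(x)\ne\sigma_u(y)$. Otherwise there are no nodes below $u$, and all keys agree. ∎

The next lemma is the main step towards Theorem 1(a). It uses two classical facts.

- By Birkhoff's recurrence theorem, a continuous self-map $T$ of a nonempty compact metric space has a point $y$ with $T^{n_k}(y)\to y$ for some sequence $n_k\to\infty$ [10, Ch. 1]. We apply it to a group extension of a shift, a construction also found there.
- In finite dimension, a convex set and its closure have the same relative interior [13, Thm. 6.3].

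**Lemma 2.** *Let $W$ be a finite subset of a bounded group $G$ of affine bijections of $\mathbb R^d$, let $\Phi$ be a finite set of polynomials, and let $L\ge1$. There is an $N$ with the following property. If $w_i\in W$, $\phi_i\in\Phi$, $p_{i+1}=w_i(p_i)$, and*
$$\phi_0(p_0)\le\phi_1(p_1)\le\dots\le\phi_N(p_N), \tag{4}$$
*then $L+1$ consecutive terms of (4) are equal.*

*Proof.* Call a word $(\phi_0,w_0)\cdots(\phi_N,w_N)$ over the alphabet $\Phi\times W$ *bad* if some $p_0$ yields a chain (4) without $L+1$ consecutive equal terms. Contiguous subwords of bad words are bad.

Suppose there are arbitrarily long bad words. Let $\Omega$ be the set of infinite words all of whose finite prefixes are bad. It is nonempty by König's lemma, it is compact in the product topology, and the shift maps it into itself. The closure $\overline G$ of $G$ is a compact group.

Consider the continuous self-map of $\Omega\times\overline G$ that deletes the first letter $(\phi_0,w_0)$ of the word and replaces the group element $h$ by $w_0\circ h$. Take a recurrent point, with word $(\phi_i,w_i)_{i\ge0}$ and group element $h$. Put $h_0=\mathrm{id}$ and $h_i=w_{i-1}\circ\dots\circ w_0$. There are $n_k\to\infty$ with $\phi_{n_k}=\phi_0$ and $h_{n_k}\circ h\to h$. Hence $h_{n_k}\to\mathrm{id}$.

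The polynomials
$$\delta_i=\phi_{i+1}\circ h_{i+1}-\phi_i\circ h_i$$
have bounded degree, so they span a finite-dimensional space $V$. They satisfy
$$\sum_{j<n_k}\delta_j=\phi_0\circ h_{n_k}-\phi_0\longrightarrow0.$$
Let $K$ be the cone of their finite nonnegative combinations. Omitting the term $\delta_i$ from the sum shows that $-\delta_i\in\overline K$ for every $i$. Thus $\overline K=V$, and comparing relative interiors gives $K=V$.

Consequently, for some $N\ge L$, each of $-\delta_0,\dots,-\delta_{L-1}$ is a nonnegative combination of $\delta_0,\dots,\delta_{N-1}$. The prefix of length $N+1$ of our word is bad. Let $p_0$ be a starting point that shows this. By (4), $\delta_j(p_0)\ge0$ for all $j<N$. Therefore $\delta_i(p_0)=0$ for all $i<L$. So the first $L+1$ terms of (4) are equal, a contradiction. ∎

The last lemma is a form of Meyer's theorem [12]. We include the standard argument because we need real right-hand sides.

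**Lemma 3.** *Let $S\in\mathcal M$ be nonempty. Let $\varphi$ be a margin, or a rational linear form that is bounded above on $S$. Then $\varphi$ attains its maximum on $S$, and the set of maximizers belongs to $\mathcal M$.*

*Proof.* First let $\varphi$ be linear. For attainment it suffices to treat $S=\{x\in P:x_I\in\mathbb Z^I\}$, where $P$ is a polyhedron with a rational constraint matrix. Write $P=P_0+\operatorname{cone}(r_1,\dots,r_k)$ with a polytope $P_0$ and integral vectors $r_j$. Since $S+r_j\subseteq S$, boundedness gives $\varphi(r_j)\le0$.

For $x=x_0+\sum_j\mu_jr_j\in S$ with $x_0\in P_0$ and $\mu\ge0$, the point $x-\sum_j\lfloor\mu_j\rfloor r_j$ has value at least $\varphi(x)$. It lies in the compact set $S\cap(P_0+\sum_j[0,1]r_j)$. So the maximum is attained.

Now let $\varphi$ be a margin. The class $\mathcal M$ is closed under finite unions and intersections. It contains the hypographs of rational affine functions and of indicators of sets in $\mathcal M$. Hence it contains the hypograph $\{(x,s):s\le\varphi(x)\}$. Apply the linear case to the form $s$ on the intersection of this hypograph with $S\times\mathbb R$.

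In both cases, if $s^*$ is the maximum, the maximizers form the set $S\cap\{x:\varphi(x)\ge s^*\}\in\mathcal M$. ∎

### A.2 Technical Proofs

**Proof of Theorem 1.** (a) We show by induction on $m$ that for each $L$ there is an $N_m(L)$ with the following property: along any walk with $N_m(L)$ steps from $W$, a lexicographically nondecreasing sequence of vectors $\xi_i\in\Phi(p_i)^m$ has $L+1$ consecutive equal terms.

Take $N_0(L)=L$, and take $N_1(L)$ from Lemma 2. For $m\ge2$, put $N_m(L)=N_1(N_{m-1}(L))$. The first entries are nondecreasing, so they are constant for $N_{m-1}(L)$ consecutive steps. On this stretch the induction hypothesis applies to the remaining entries. Now $N=N_m(1)$ proves (a).

(b) Represent the elements of $G$ by matrices acting on the vectors $(1,p)\in\mathbb R^{d+1}$. Choose a finite set $W_0\subseteq G$ that contains the identity, is closed under inversion, and minimizes the dimension of
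$$\{S\text{ symmetric}:Q^TSQ=S\text{ for all }Q\in W_0\}.$$
By minimality, every matrix in this space is preserved by all of $G$. Define a linear operator on symmetric matrices by
$$T(S)=\frac1{|W_0|}\sum_{Q\in W_0}Q^TSQ.$$

We claim that the range of $T-\mathrm{id}$ contains a nonzero positive semidefinite matrix. Otherwise this subspace can be strictly separated from the compact convex set of positive semidefinite matrices of trace one. That gives a positive definite $H$ orthogonal to the range, which means that the average of $QHQ^T$ over $W_0$ is $H$.

Put $\tilde Q=H^{-1/2}QH^{1/2}$. Then the average of $\tilde Q\tilde Q^T$ is the identity. Take traces and use that $W_0$ is closed under inversion. With $s_i(\tilde Q)$ denoting the singular values, we obtain
$$\frac1{|W_0|}\sum_{Q\in W_0}\ \sum_{i=1}^{d+1}\frac{s_i(\tilde Q)^2+s_i(\tilde Q)^{-2}}2=d+1.$$
Each summand is at least $1$, so all singular values equal $1$. Hence $Q^TH^{-1}Q=H^{-1}$ for all $Q\in W_0$, and therefore for all $Q\in G$. This makes $G$ bounded, a contradiction.

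So there is a symmetric $S$ such that $B=T(S)-S$ is nonzero and positive semidefinite. The proper subspaces
$$Z_k=\{y:BQy=0\text{ for all }Q\in W_0^k\}$$
decrease with $k$. Fix a $k$ from which on they are constant. Then $Z_k$ is invariant under the group generated by $W_0$, and so is its complement. For $y\notin Z_k$,
$$y^T\big(T^{k+1}(S)-S\big)y=\sum_{j=0}^k y^TT^j(B)\,y>0.$$
Thus some $Q\in W:=W_0^{k+1}$ satisfies $(Qy)^TS(Qy)>y^TSy$.

Take $q(p)=(1,p)^TS(1,p)$ and $Y=\{p:(1,p)\notin Z_k\}$. The set $Y$ is nonempty because the vectors $(1,p)$ span $\mathbb R^{d+1}$. ∎

**Proof of Theorem 5.** We may assume that the set $W$ in (V4) contains the identity.

1. The replacements given by (V4) lie in $X\cap\bigcap\mathcal D\subseteq C$.
2. For the new bound, (V2) follows from the old (V3). The other conditions persist, since replacements do not increase $g$. Changing $g$ outside $\bigcap\mathcal C$ affects nothing.
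3. Removing an implied core constraint leaves $\bigcap\mathcal C$ unchanged. If $\mathcal R\subseteq\mathcal D'$, the old replacements still work. Otherwise, points of $\bigcap\mathcal D'$ replace themselves. All other points violate the new $\mathcal R=\mathcal D'$ and keep their old replacements.
4. Let $C$ be transferred. If $t<z$ and $X_t\ne\emptyset$, then a point of $M_t$ has a replacement in $M_t\cap C$. So the new set of maximizers is $M_t\cap C\ne\emptyset$, which gives (V1) and (V3). A point of $C$ that violates $\mathcal R$ also violates $\mathcal R\setminus\{C\}$. Hence the old replacements give (V4).
5. The sets $X_t$ and $M_t$ are multiplied by $\mathbb R$. If $y$ replaces $x$, then $(y,s)$ replaces $(x,s)$.
6. Now $M_t=X_t$, and each point replaces itself.
7. The hypothesis preserves (V3), and (V1) and (R2) are void. A point of the new $X$ that lies in $\bigcap\mathcal D$ replaces itself. For any other point $x$ of the new $X$, take $y\in\bigcap\mathcal C$ with $g(y)\le g(x)$. The old replacement of $y$ then replaces $x$, because $\mathcal R=\mathcal D$, $U=[n]$, and all points are tied. ∎

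**Proof of Theorem 6.** Let $\epsilon$ be the smallest tolerance in the certificate. We keep the tail empty and $J=\emptyset$.

At a tree exchange, $\mathcal D$ is empty. We reset, and then append the keys of the new tree to the head, with each $\mathbf 1_{\Pi_v}\cdot s$ replaced by $\mathbf 1_{\Pi_v}\cdot\lfloor s/\epsilon\rfloor$. These keys are neutral because $U=\emptyset$. They are integer-valued and bounded above on the core, so Theorem 4(b) applies.

Let $u=\operatorname{dcn}(x,y)$. If $y\succ_{\epsilon'}x$ for some $\epsilon'\ge\epsilon$, then $\lfloor\sigma_u(y)/\epsilon\rfloor>_{\rm lex}\lfloor\sigma_u(x)/\epsilon\rfloor$. As in the proof of Lemma 1, this gives $y\succ x$. If $\sigma_u(y)=\sigma_u(x)$, then $u$ is a leaf and $y\sim x$.

Hence each dominance step is a strict step of Theorem 3. Since $\mathcal R\subseteq\mathcal D$, each redundance step is a step of Theorem 3 with $U'=[n]$. Decreases of the tolerance are skipped. Implicational derivation and resolution are instances of rule 1. Deletions are covered by rules 3 and 7. Here we use that [7] deletes a core constraint by redundance only when all lists are empty, in which case our ranking is trivial. The remaining steps are instances of rules 2, 4, and 5. ∎

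**Proof of Theorem 7.** (a) Without implications in the core, $M_t=X_t\in\mathcal M$. In general, the margin of $\mathcal C$ is neutral because $U=\emptyset$. Suppose $X_t\neq\emptyset$, and apply Lemma 3 to the margin on $S=\{x:g(x)\le t\}$. The maximum is positive, so all maximizers lie in $X_t$. Thus Theorem 4(b) applies, and these maximizers form the new set $M_t\in\mathcal M$.

(b) The margin of $\mathcal R$ is a guard. Apply Lemma 3 with $S=M_t$, and then Theorem 4(b).

(c) The key is neutral, because tied points lie in the same leaf and $a$ vanishes on $U$. Let $M_t\ne\emptyset$. All its points are tied, so they lie in one leaf. If this leaf is not $v$, the key vanishes on $M_t$, and $M_t$ does not change.

Otherwise $M_t\subseteq\Pi_v$. On $M_t$, each $a_i^Tx$ is then constant, and $c^Tx\le t-c_0$. By (2), $a^Tx$ is bounded above on $M_t\cap\bigcap\mathcal D$. Every $x\in M_t$ has a replacement in $M_t\cap\bigcap\mathcal D$, which agrees with $x$ outside $U$ by (R1). So $a^Tx$ is bounded above on all of $M_t$. Lemma 3 and Theorem 4(b) complete the argument.

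(d) Farkas' lemma gives a rational vector $r$ with
$$Ar\le0,\qquad c^Tr\le0,\qquad a_i^Tr=0\ \ (i\in[k]),\qquad a^Tr>0.$$
Scale $r$ to be integral. After $a^Tx$ is appended, $\omega(x)=x+r$ satisfies the conditions of a strict step for $C=\emptyset$. ∎

**Proof of Theorem 8.** For the upper bounds, use Theorem 4 to set $J=[n]$, to let $G$ be the orthogonal group, and to append the coordinates to the tail. Then apply Corollary 2 to the single-node tree.

For the lower bounds, consider a $\Gamma$-derivation, where $\Gamma$ consists of orthogonal maps, and let $\epsilon$ be its smallest tolerance. Start from any $x^0\in F$ with $\|x^0\|_2<\epsilon/2$, and follow the derivation while maintaining a point $x$. Give each new variable the value $0$. At a redundance step whose constraint $x$ violates, replace $x$ by $\omega(x)$. Otherwise leave $x$ unchanged. The original coordinates of $x$ always have norm below $\epsilon/2$.

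We claim that $x$ always satisfies all current constraints. At a redundance step this is part of the rule's hypothesis. At a dominance step, a violation would require $\omega$ to change an original coordinate by at least $\epsilon$, which the norm bound excludes. Since $z=\infty$, all other steps add only implied constraints.

So the original coordinates of the final point satisfy the target constraints. They arise from $x^0$ by applying a subsequence of the redundance witnesses.

(a) The map $\gamma$ is a rotation by $\theta=2\arctan(1/\nu)<2/\nu$. Adding the two target inequalities gives $x_1\ge x_1\cos\theta$, so $x_1\ge0$. Start from $x^0=(-\rho,0)$ with small $\rho>0$. If the redundance witnesses act as $\gamma^{k_1},\gamma^{k_2},\dots$, then $\theta\sum_j|k_j|\ge\pi/2$. Hence $\sum_j|k_j|\ge\nu/2$.

It remains to show that the matrix of $\gamma^k$ takes at least $|k|$ bits. By conjugation we may assume $k\ge0$. Let $D$ be the product of the denominators of the real and imaginary parts of $(\nu+\mathrm i)^k/(\nu-\mathrm i)^k$. The Gaussian integers $\nu\pm\mathrm i$ are coprime, because their difference is $2\mathrm i$ and their norm is odd. So $(\nu-\mathrm i)^k$ divides $D$, and $D\ge2^k$.

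(b) Scheder and Tantow [14, Thm. 5] prove that the following problem is PLS-complete. Given $s\in\{0,1\}^n$ and permutations $\gamma_1,\dots,\gamma_k$, find $\pi\in\langle\gamma_1,\dots,\gamma_k\rangle$ with $\pi(s)\ge_{\rm lex}\gamma_j(\pi(s))$ for all $j$. They state it for minima, and complementing $s$ gives this form.

Run the assumed algorithm, and follow its derivation from $x^0=\rho s$ with $\rho=\min\{1,\epsilon\}/(3n)$. Record the product $\pi$ of the permutations that are applied. This takes polynomial time: membership in a MIP constraint is easy to test, and a composition of rational affine maps has size polynomial in their total size. The final point has original coordinates $\rho\,\pi(s)$ and satisfies all target constraints. Hence $\pi$ solves the problem. ∎
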